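# Decentralized Implicit Differentiation of Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a constraint-coupled optimization problem can be approximated by letting each subproblem solve the coupling system on a window of radius $\omega$. Existing guarantees call for a radius of order at least $\sqrt\kappa$, where $\kappa$ is the condition number of that system. We ask how much accuracy remains when $\kappa$ is large or unknown, and we answer this question in mean square. First, we give an exact formula for the optimal error of local differentiation. Second, we show that the worst-case error of window-based methods, over all conditionings, is given by a linear program that depends only on the graph. A single round of window solves attains this value, and no fixed number of further iterations improves it. On bounded-degree graphs, conditioning can be dispensed with if and only if the graphs are hyperfinite. Third, on locally tree-like graphs, where conditioning is needed, a radius of order $\log\kappa$ suffices and is optimal. Finally, for dynamic problems with $b$ coupling constraints per period, we find the exact worst-case error, about $b/(\omega+2)$ per period, and its sharp dependence on $\kappa$.

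## I. Introduction

Large optimization problems often consist of many subproblems tied together by a sparse set of constraints. Fuentes Valenzuela, Brown and Pavone [1] showed that the Jacobian of such a problem splits into local terms and a correction obtained from one linear *coupling system*. They approximate this correction by solving the system on overlapping windows of the constraint graph, and use the result to estimate marginal emissions rates in power systems with storage.

The justification for using windows is exponential decay of sensitivity, whose rate depends on conditioning. Good conditioning is a strong requirement in these applications. Dispatch models are nearly linear, and a lossless battery can carry a perturbation across the whole horizon. Yet a battery is a single scalar constraint per period, so it can transmit only one direction of perturbation at a time. This suggests a second source of locality, based on dimension counting. In this paper, we determine how much accuracy the graph alone guarantees, and how much conditioning has to add.

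### A. Related Work

*a) Decentralized differentiation:* The distributed scheme of [1] adapts the overlapping method of Shin, Zavala and Anitescu [2]. Its guarantee is expressed through the singular values of the window matrices. Degleris *et al.* [3] developed a parallel reverse-mode version that solves the coupling system exactly.

*b) Locality:* Exponential decay was established for network flows by Rebeschini and Tatikonda [4], for linearly constrained convex problems by Brown *et al.* [5], and for nonlinear programs by Shin *et al.* [6]. The best general rate we know is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per hop. It goes back to Demko, Moss and Smith [7], appears in [5], and was obtained with improved constants for pseudoinverses by Shin and Anitescu [8]. These results control every node, but give no decay in the limit $\kappa\to\infty$. We control the mean square over nodes. Section V shows that some averaging is unavoidable in that limit.

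*c) Dimension counting:* Comparing the trace of a projection with the size of a boundary is a standard device for amenable graphs, for example in the study of $L^2$ invariants [9] and spanning forests [10]. Our first upper bound uses it. The linear program we obtain is a variant of Lovász's fractional separation number [11], and we round it by the method of Kleinberg and Tardos [12]. On trees, we use the covariance messages of Gaussian belief propagation [13]. To our knowledge, the matching lower bound on every graph, the logarithmic dependence on $\kappa$, and the sharp laws for dynamic problems are new.

### B. Statement of Contributions and Organization

We identify the minimax error of window-based differentiation with a combinatorial quantity. This gives guarantees with no regularity constants for time horizons and planar networks, and shows that no such guarantee exists for expanders. On locally tree-like graphs, we reduce the radius needed for mean-square error $\varepsilon$ from order $\sqrt\kappa\log(1/\varepsilon)$ to $\varepsilon^{-1}\ln\kappa$.

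Section II derives the error formula. Section III computes the worst case over all problems on a given graph. Section IV brings in the condition number, and Section V treats dynamic problems. Section VI concludes. All proofs are in the Appendix.

### C. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a set $S$ of graph nodes, $\mathcal N(S)$ is the set of their neighbors. The matrix $E_i$ is the coordinate projection onto the variables of subproblem $i$, and $X_i$ is the corresponding block of rows of a matrix $X$.

## II. The Error of Local Differentiation

In this section, we express window solutions as orthogonal projections and compute their error.

### A. Problem Statement

Let $\mathcal G$ be a bipartite graph on $N$ subproblems and a set $\mathcal V_c$ of $m$ constraint nodes. Each $c\in\mathcal V_c$ has at least one neighbor and carries at most $b$ scalar constraints. In [1], each scalar constraint has its own node. Grouping those with the same neighbors does not change the windows defined below.

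**Problem 1** (Constraint-coupled problem on $\mathcal G$).

$$
\begin{array}{ll}
\min_{\mathrm x} & \sum_{i=1}^N f_i(x_i,\theta)\\
\text{s.t.} & x_i\in\mathcal C_i(\theta),\quad i=1,\dots,N,\\
& \sum_{i\in\mathcal N(c)}H_{ci}(x_i,\theta)=0,\quad \sum_{i\in\mathcal N(c)}F_{ci}(x_i,\theta)\le 0,\quad c\in\mathcal V_c .
\end{array}
$$

Each set $\mathcal C_i$ is given by finitely many equalities and inequalities. We fix a solution $\mathrm x^\star$ at a parameter value $\theta^0$ and use the hypotheses of [1, Theorem 1].

**Assumption 1** (Regularity). All functions are twice continuously differentiable. The KKT conditions hold with strict complementarity, and the gradients of the binding constraints are linearly independent.

**Assumption 2** (Local curvature). For each $i$, the Hessian $Q_i$ of the Lagrangian in $x_i$ is positive definite on the tangent space $\mathcal T_i$ of the binding local constraints.

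A *problem on $(\mathcal G,b)$* is any instance satisfying these assumptions, with any number of variables and parameters. Neither assumption involves a constant.

### B. Differentiation as a Projection

Let the columns of $Z_i$ be a basis of $\mathcal T_i$ with $Z_i^TQ_iZ_i=I$, and let $Z=\operatorname{diag}(Z_i)$. Let $h$ collect the $\Lambda\le bm$ binding coupling constraints, and assume $\Lambda\ge1$. The *local Jacobian* $J^0$ is the derivative of the subproblem solutions with the coupling multipliers held fixed. Define

$$
B=(\partial_{\mathrm x}h)Z,\qquad A=BB^T,\qquad q=(\partial_{\mathrm x}h)J^0+\partial_\theta h .
$$

The block $B_{ci}$ vanishes unless $i\in\mathcal N(c)$. After removing non-binding rows and rescaling the others, the coupling system of [1] is $Ay=q$, and

$$
D_\theta x_i^\star=J_i^0-Z_iX_i,\qquad X=B^TA^{-1}q. \tag{1}
$$

The task is to estimate the *correction* $X$. If $\hat X$ replaces $X$ in (1), then $\|\hat X-X\|_F^2$ is the squared Frobenius error of the Jacobian in the metric defined by the $Q_i$.

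A *window* is a set $W\subseteq\mathcal V_c$. Let $B_W$ and $q_W$ be the corresponding rows, and let $A_W=B_WB_W^T$. The window solution and its *leverage* at subproblem $i$ are

$$
X^W=B_W^TA_W^{-1}q_W,\qquad \ell_i(W)=\operatorname{tr}(E_iP_W),
$$

where $P_W=B_W^TA_W^{-1}B_W$ is the orthogonal projection onto the row space of $B_W$. We write $P=P_{\mathcal V_c}$, and $\Lambda_W$ for the number of rows of $B_W$.

**Lemma 1.** *The matrix $B$ has full row rank, and (1) holds. The leverage $\ell_i(W)$ is nondecreasing in $W$, vanishes for $i\notin\mathcal N(W)$, and satisfies $\sum_i\ell_i(W)=\Lambda_W$. Moreover,*

$$
\|X_i^W-X_i\|_F^2\le\big(\ell_i(\mathcal V_c)-\ell_i(W)\big)\|X\|^2, \tag{2}
$$

*with equality when $XX^T=P$.*

### C. An Exact Error Formula

As in [1], the window $\mathcal V_i^\omega$ consists of the constraint nodes within distance $2\omega+1$ of subproblem $i$. The *local estimate* is $\hat X_i=X_i^{\mathcal V_i^\omega}$. It is what node $i$ obtains from the first iteration of [1], started at zero, before averaging with its neighbors. Define

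$$
\mathcal E_\omega=\Lambda-\sum_{i=1}^N\ell_i(\mathcal V_i^\omega). \tag{3}
$$

**Theorem 1** (Error of local differentiation). *The local estimate satisfies $\|\hat X-X\|_F^2\le\mathcal E_\omega\|X\|^2$. Conversely, fix $B$ and let each $\hat X_i$ be any measurable function of $q_{\mathcal V_i^\omega}$. Then $\|\hat X-X\|_F^2\ge\mathcal E_\omega\|X\|^2$ for some $q\neq0$.*

Appendix A proves both results. The converse follows the classical principle that minimum-norm solutions are optimal estimators [14].

Each node can compute its term of (3) from the matrix it has already factored. A single scalar sum over the network therefore certifies the error.

***Remark:*** Suppose that each subproblem has its own parameters, which enter only its objective. Then $J^0=ZU$ with $U$ block diagonal, so $q=BU$ and $X=PU$. Hence $\|X\|\le\max_i\|U_i\|$, the size of the largest local Jacobian. In this case, the local estimate sets $D_{\theta_j}x_i^\star$ to zero for distant $j$. Every bound on $\mathcal E_\omega$ is thus also a bound on the total squared long-range sensitivity.

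## III. Worst-Case Accuracy in Graph-Structured Problems

We now fix the graph and let the problem vary. We also allow nodes to exchange results and to iterate.

### A. Combining Window Solutions

Let $\mathcal W$ be any nonempty family of windows. The *risk* of a method is the supremum of $\|\hat X-X\|_F^2/\|X\|^2$ over all problems on $(\mathcal G,b)$ with $X\ne0$.

We call a method *window-based* if, for each choice of dimensions, its output is continuous on the set of all pairs $(B,q)$ that have the sparsity pattern of $\mathcal G$ and make every $A_W$, $W\in\mathcal W$, invertible. This covers any sequence of matrix sums, products and window solves that is fixed independently of the entries of $(B,q)$. In particular, it covers any fixed number of iterations of [1]. No limit is placed on communication.

Inequality (2) also suggests a *selection rule*: node $i$ outputs $X_i^W$ for a window $W\in\mathcal W$ of largest leverage $\ell_i(W)$.

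Let $\mathcal S$ be the family of nonempty subsets of windows. The *deficiency* of $\mathcal W$ is

$$
\delta(\mathcal W)=m-\max\Big\{\sum_{S\in\mathcal S}\alpha_S|S| :\ \alpha\ge0,\ \sum_{S:\,i\in\mathcal N(S)}\alpha_S\le1\ \ \forall i\Big\}. \tag{4}
$$

By linear programming duality,

$$
\delta(\mathcal W)=m-\min\Big\{\sum_i d_i :\ d\ge0,\ \sum_{i\in\mathcal N(S)}d_i\ge|S|\ \ \forall S\in\mathcal S\Big\}. \tag{5}
$$

Let $b_0$ be a common denominator of the entries of a rational minimizer in (5).

### B. Theoretical Guarantees

**Theorem 2** (Minimax risk). *For every $\mathcal G$, $\mathcal W$ and $b$, the following hold.*

*(a) The selection rule has risk at most $b\,\delta(\mathcal W)$. So does a window-based method in which each node takes a fixed convex combination of window solutions.*

*(b) Every window-based method has risk at least $b\,\delta(\mathcal W)-N$, and at least $b\,\delta(\mathcal W)$ if $b_0$ divides $b$. The same holds for every rule in which node $i$ outputs a convex combination of the $X_i^W$, with arbitrary data-dependent weights.*

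See Appendix B for the proof. When $b_0$ divides $b$, the minimax risk is exactly $b\,\delta(\mathcal W)$, and one round of window solves attains it. The hard instances are Euclidean projections onto a subspace. Their window matrices stay well conditioned while the global constraints become nearly dependent.

The deficiency has a combinatorial meaning. Let $\chi(\mathcal W)$ be the least number of constraint nodes one must delete so that the constraints of each remaining connected component lie in a single window. Let $\Delta=\max_c|\mathcal N(c)|$.

**Lemma 2.** $\delta(\mathcal W)\le\chi(\mathcal W)\le\Delta\,\delta(\mathcal W)$.

Deleting these nodes changes $P$ by a projection of rank at most $b\chi$. Differentiating the pieces separately therefore has risk at most $b\chi$. For pairwise constraints with $b_0\mid b$, overlap and iteration together gain at most a factor of two over this in the worst case.

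### C. Conditions on the Graph

Write $\delta_\omega$ for the deficiency of the family $\{\mathcal V_i^\omega\}_{i=1}^N$. A family of graphs is *hyperfinite* if, for each $\varepsilon>0$, there is a $k$ such that every member splits into components of at most $k$ nodes after removing at most an $\varepsilon$ fraction of its edges. Bounded-degree planar graphs are hyperfinite, and expanders are not (see [11]).

**Corollary 1.** *Every problem on $(\mathcal G,b)$ satisfies $\mathcal E_{2\omega+1}\le b\,\delta_\omega$. In addition:*

*(a) On every graph, $\delta_\omega\le m\ln m/(\omega+1)$. The factor $\ln m$ cannot be replaced by $o(\ln m)$.*

*(b) If the constraints are the edges of a $K_r$-minor-free graph on the subproblems, then $\delta_\omega\le C_r\,m/\omega$ for $\omega\ge1$.*

*(c) Consider a family of graphs with bounded degrees and no isolated nodes. If it is hyperfinite, then $\mathcal E_\omega/(bm)\to0$ as $\omega\to\infty$, uniformly over all members, all $b$ and all problems. Otherwise, there are $b$ and $\varepsilon>0$ such that, for every $\omega$, on some member of the family every method based on the windows $\mathcal V_i^\omega$ has risk at least $\varepsilon bm$.*

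Lemma 2 and Corollary 1 are proved in Appendix C.

## IV. Dependence on the Condition Number

The simplest graphs on which conditioning is needed are cubic graphs of large girth, with one constraint per edge. Their windows are forests, so $d\equiv1$ is feasible in (5) and $\delta_\omega\ge m/3$. We show that on such graphs only the logarithm of the condition number matters.

Suppose that $A$ has condition number at most $\kappa>1$. Define $\gamma>0$ by

$$
\cosh\gamma=\frac{\kappa+1}{\kappa-1},\qquad\text{that is,}\qquad e^{-\gamma}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Thus $\gamma\approx2/\sqrt\kappa$ for large $\kappa$. We set $\mathcal V_i^{-1}=\emptyset$ and $\mathcal E_{-1}=\Lambda$.

**Theorem 3** (Conditioning).

*(a) On every graph, $\mathcal E_{\omega+s}\le\mathcal E_\omega/\cosh^2(s\gamma)$ for all $\omega\ge-1$ and $s\ge0$.*

*(b) If $\mathcal G$ has no cycle of length at most $4\omega+6$, then for $0\le s\le\omega$,*

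$$
\sum_{t=s}^{\omega}\mathcal E_t\le2\Lambda\ln\coth\big((s+1)\gamma\big). \tag{6}
$$

*In particular,*

$$
\mathcal E_\omega\le\frac{\Lambda\ln\kappa}{\omega+1}. \tag{7}
$$

*(c) For all $\omega\ge0$ and $\kappa\ge2$, the supremum of $\mathcal E_\omega/\Lambda$ over the graphs and problems in (b) is within absolute constant factors of*

$$
\Phi=\min\Big\{1,\ \Big(\gamma+\frac1{\omega+1}\Big)\ln\coth\big((\omega+1)\gamma\big)\Big\}.
$$

The proof is given in Appendix D. With $\omega=-1$, part (a) is the classical Chebyshev estimate. For larger $\omega$, it shows that the gain from conditioning multiplies the gain from the graph.

Bound (7) does not depend on the degrees or on $b$. It holds because the error at each radius is bounded by a decrease in log-determinants, and these can decrease by at most $\Lambda\ln\kappa$ in total.

***Remark:*** A few short cycles are harmless. Deleting constraints shrinks the windows and does not increase the condition number. If deleting $\Lambda'$ rows removes all short cycles, then (3) gives $\mathcal E_\omega\le\Lambda'+\Lambda\ln\kappa/(\omega+1)$.

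## V. Sharp Bounds for Dynamic Problems with Storage

In a dynamic problem, the subproblems are periods $1,\dots,N$, and constraint node $t$ joins periods $t$ and $t+1$. In the dispatch model of [3], $b$ is the number of batteries.

**Theorem 4** (Dynamic problems).

*(a) Over all dynamic problems,*

$$
\sup\mathcal E_\omega=b\Big\lfloor\frac{N-1}{\omega+2}\Big\rfloor .
$$

*The minimax risk in Theorem 2 is $b\lfloor(N-1)/(2\omega+3)\rfloor$ for every $b$.*

*(b) On any $\omega+2$ consecutive periods, the squared errors of the local estimate sum to at most $2b\|X\|^2$.*

*(c) If $A$ has condition number at most $\kappa$, then*

$$
\frac{\mathcal E_\omega}{bN}\le22\,\frac{\sinh\gamma}{\sinh((2\omega+3)\gamma)}. \tag{8}
$$

*As $N\to\infty$, the right side without the factor $22$ is attained by $b$ copies of the battery problem*

$$
\min\ \tfrac12\sum_{t<N}g_t^2+\tfrac{\eta^2}2\sum_{t\le N}s_t^2\quad\text{s.t.}\quad s_t-s_{t+1}+g_t=\theta_t,\qquad \eta^2=\frac4{\kappa-1}. \tag{9}
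$$

Appendix E contains the proof. The error per period is of order $b/\omega$ until $\omega$ reaches $\sqrt\kappa$. It then decays exponentially. For large $\kappa$, the prefactor is smaller than that of the Chebyshev estimate by a factor of order $\sqrt\kappa$.

Two cautions follow from the weighted consensus problem

$$
\min\ \tfrac12\sum_t u_t(x_t-\theta_t)^2\quad\text{s.t.}\quad x_t=x_{t+1}. \tag{10}
$$

First, the proof of (a) shows that $\ell_t(\mathcal V_c)-\ell_t(\mathcal V_t^\omega)$ can be arbitrarily close to one at isolated periods. The local estimate therefore has no conditioning-free guarantee for each period or in spectral norm. Our bounds concern the Jacobian as a whole. They do not imply the same rate for one prescribed functional, such as total emissions.

Second, the way windows are combined matters. The scheme of [1] averages the *multiplier* estimates of neighboring nodes. With $\omega\ge1$, one iteration of that scheme from zero has infinite risk, already on (10) with $N=2\omega+3$ (Appendix F). The rules of Theorem 2 combine *primal* estimates from the same window solves, and they are minimax.

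## VI. Conclusion

We determined how accurately a constraint-coupled problem can be differentiated from windows when nothing is known about its conditioning. The answer is the deficiency of the window family. For bounded degrees, it vanishes in proportion exactly on hyperfinite graphs. We also found the sharp dependence on the condition number for time horizons and for locally tree-like graphs.

We do not know the sharp dependence on $\kappa$ for graphs that are not hyperfinite and have many short cycles. For a fixed small error, Theorem 3 places the worst-case radius between orders $\log\kappa$ and $\sqrt\kappa$.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

If $B^Tv=0$, then $(\partial_{\mathrm x}h)^Tv$ is orthogonal to $\mathcal T_1\times\dots\times\mathcal T_N$. It is thus a combination of binding local gradients, and Assumption 1 forces $v=0$.

Under Assumptions 1 and 2, the KKT point extends to a continuously differentiable function of $\theta$ with a constant binding set [15, Theorem 2.1]. Let $y$ be the Jacobian of the multipliers of $h$. Both $D_\theta x_i^\star$ and $J_i^0$ satisfy the linearized local constraints, so $D_\theta x_i^\star-J_i^0=-Z_iX_i$ for some $X_i$. Subtracting their linearized stationarity conditions and multiplying by $Z_i^T$ gives $X=B^Ty$. Differentiating $h=0$ gives $BX=q$. This proves (1).

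The properties of $\ell_i$ hold because $P_W$ is an orthogonal projection of rank $\Lambda_W$, increasing in $W$ and supported on $\mathcal N(W)$. Since $q_W=B_WX$, we have $X-X^W=(P-P_W)X$. The matrix $P-P_W$ is also an orthogonal projection, so

$$
\|E_i(P-P_W)\|_F^2=\ell_i(\mathcal V_c)-\ell_i(W).
$$

This gives (2) and its equality case. Summing over $i$ gives the upper bound in Theorem 1.

For the converse, note that every $q$ occurs, through the problem $\min\frac12\|\mathrm x\|^2$ subject to $B\mathrm x+q\theta=0$. Take $X=PO$ and $q=BX$, with $O$ a uniformly random orthogonal matrix. Then $\|X\|=1$.

Fix $i$, and let $W=\mathcal V_i^\omega$ and $R=2P_W-I$. The matrix $R$ is orthogonal and commutes with $P$, so $RX$ has the same law as $X$. Since $B_WR=B_W$, node $i$ gives the same output for $X$ and for $RX$. Hence

$$
\mathbb E\|\hat X_i-X_i\|_F^2\ge\tfrac14\,\mathbb E\|E_i(X-RX)\|_F^2=\|E_i(P-P_W)\|_F^2 .
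$$

The sum of the right sides is $\mathcal E_\omega$, so some $O$ gives at least this error. ∎

### B. Proof of Theorem 2

*Upper bound.* Let $\alpha$ be optimal in (4), and put $p_c=\sum_{S\ni c}\alpha_S$. Since $c$ has a neighbor, $p_c\le1$. Also $\delta=\sum_c(1-p_c)$.

For each $S$, fix a window $W(S)\supseteq S$. Node $i$ gives weight $\alpha_S$ to $W(S)$ for each $S$ with $i\in\mathcal N(S)$, and gives any remaining weight to an arbitrary window. Call the resulting convex weights $w_{iW}$. By Lemma 1,

$$
\sum_{i,W}w_{iW}\ell_i(W)\ge\sum_S\alpha_S\sum_{i\in\mathcal N(S)}\ell_i(S)=\sum_S\alpha_S\Lambda_S=\sum_cp_c\Lambda_{\{c\}} .
$$

By convexity and (2), the risk is at most $\sum_c(1-p_c)\Lambda_{\{c\}}\le b\delta$. The same bound holds for the selection rule, because $\max_W\ell_i(W)\ge\sum_Ww_{iW}\ell_i(W)$.

*A matrix that is regular only on windows.* Let $d$ be the minimizer defining $b_0$. Give each constraint node $b$ rows, and give subproblem $i$ exactly $n_i=\lceil bd_i\rceil$ columns. Fix a window $W$. Any set of its rows, meeting a set $S$ of constraint nodes, has size at most

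$$
b|S|\le\sum_{i\in\mathcal N(S)}n_i .
$$

By Hall's theorem, the rows of $W$ can be matched to distinct columns allowed by $\mathcal G$. Thus $\det A_W$ is a nonzero polynomial in the allowed entries. The product of these polynomials over $\mathcal W$ is nonzero, so some matrix $B^0$ has full row rank on every window.

Let $\Pi$ be the orthogonal projection onto the kernel of $(B^0)^T$. Its rank satisfies $r\ge bm-\sum_in_i$. This is at least $b\delta-N$ in general, and at least $b\delta$ if $b_0\mid b$. It remains to show that the risk is at least $r$.

*Perturbations.* Append $K$ groups of $bm$ new variables. Each group has one variable per row, owned by a subproblem adjacent to that row. For $j=1,\dots,K$ and $\epsilon>0$, define

$$
B^{\epsilon,j}=[\,B^0,\ 0,\dots,\epsilon I,\dots,0\,],
$$

with $\epsilon I$ in group $j$. This matrix has full row rank and respects $\mathcal G$. For the problem $\min\frac12\|\mathrm x-\theta\|^2$ subject to $B^{\epsilon,j}\mathrm x=0$, we have $q=B^{\epsilon,j}$, $X=P$ and $\|X\|=1$.

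Here $A=B^0(B^0)^T+\epsilon^2I$. The singular value decomposition of $B^0$ shows that, as $\epsilon\to0$,

$$
(B^0)^TA^{-1}B^0\to P^0,\qquad \epsilon A^{-1}B^0\to0,\qquad \epsilon^2A^{-1}\to\Pi,
$$

where $P^0$ projects onto the row space of $B^0$. Therefore

$$
X\to X^{(j)}=\operatorname{diag}(P^0,0,\dots,\Pi,\dots,0).
$$

The data $(B,q)$ converge to a limit that does not depend on $j$, at which every $A_W$ is invertible. The output of a window-based method thus converges to a single matrix $Y$ for all $j$. If $\bar X$ is the mean of the $X^{(j)}$, then

$$
\frac1K\sum_j\|Y-X^{(j)}\|_F^2\ge\frac1K\sum_j\|\bar X-X^{(j)}\|_F^2=\Big(1-\frac1K\Big)r .
$$

Since $K$ is arbitrary, the risk is at least $r$.

Finally, take $K=1$. In every $X^W=P_W$, the rows of the new variables tend to zero, because $A_W^{-1}$ stays bounded. The same rows of $X$ have squared norm tending to $r$. Every convex combination of window solutions therefore has error at least $r-o(1)$. ∎

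### C. Proof of Lemma 2 and Corollary 1

*Lemma 2.* After an optimal deletion, give weight one to the constraint set of each component. This is feasible in (4), so $\delta\le\chi$.

Conversely, let $\alpha$ be optimal, and give each $S$ with $\alpha_S>0$ an independent exponential clock of rate $\alpha_S$. Among the sets $S$ with $\mathcal N(S)\cap\mathcal N(c)\ne\emptyset$, let $S(c)$ be the first to ring. Keep $c$ if $S(c)$ exists and contains $c$, and delete it otherwise.

If $c$ is kept and $i\in\mathcal N(c)$, then $S(c)$ is the first set adjacent to $i$. Kept constraints that share a subproblem thus have the same $S(c)$, so each component lies in one window.

For each $i\in\mathcal N(c)$, the sets adjacent to $i$ that omit $c$ have total weight at most $1-p_c$. Hence $c$ is deleted with probability at most

$$
\frac{\Delta(1-p_c)}{p_c+\Delta(1-p_c)}\le\Delta(1-p_c).
$$

Summing over $c$ gives $\chi\le\Delta\delta$.

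*Corollary 1.* If $i\in\mathcal N(\mathcal V_k^\omega)$, then $\mathcal V_k^\omega\subseteq\mathcal V_i^{2\omega+1}$. Thus $\ell_i(\mathcal V_i^{2\omega+1})\ge\max_k\ell_i(\mathcal V_k^\omega)$, and Appendix B gives $\mathcal E_{2\omega+1}\le b\delta_\omega$.

(a) We use ball growing [16]. Put $\rho=m^{1/(\omega+1)}$. In the current graph, choose a subproblem $k$ that still has a constraint. Some $t\in\{0,\dots,\omega\}$ satisfies $|\mathcal V_k^{t+1}|\le\rho|\mathcal V_k^t|$, since otherwise $|\mathcal V_k^{\omega+1}|>m$. Delete $\mathcal V_k^{t+1}\setminus\mathcal V_k^t$, set aside the component $\mathcal V_k^t$, and repeat. Each component lies in a window of the original graph. The deleted fraction is at most $1-1/\rho\le\ln m/(\omega+1)$.

For sharpness, recall that for each $g\ge3$ there is a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices [17]. Let $g\le\omega+1\le2^g$, and subdivide each edge into $L=\lceil(2\omega+3)/g\rceil$ edges. Take vertices as subproblems and edges as constraints. Every window is a forest, so $d\equiv1$ is feasible in (5). This gives $\delta_\omega\ge m-N=m/(3L)$. Since $L\le4(\omega+1)/g$ and $\ln m=O(g)$, the claim follows.

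(b) By [18], for any $D\ge1$, one can remove at most a fraction $C_r/D$ of the edges of a $K_r$-minor-free graph so that any two vertices of a remaining component are within distance $D$ in the original graph. Take $D=\omega$ and apply Lemma 2.

(c) With bounded degrees, windows of a given radius have bounded size, and a component with at most $k$ nodes lies in a window of radius $k$. Deleting an edge can be replaced by deleting its constraint node, and deleting a constraint node removes boundedly many edges. By Lemma 2, hyperfiniteness is therefore equivalent to $\sup_{\mathcal G}\delta_\omega/m\to0$. This proves the first claim.

Otherwise this nonincreasing supremum exceeds some $2\varepsilon>0$ for all $\omega$. Let $\Delta$ bound the degrees, so that $N\le\Delta m$. Theorem 2(b) with $b\ge\Delta/\varepsilon$ gives risk at least $\varepsilon bm$. ∎

### D. Proof of Theorem 3

We first state the Chebyshev argument of [5], [7] in the form we need.

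**Lemma 3.** *Let $u$ lie in the row space of $B$, and let $s\ge1$. If $W$ contains all constraint nodes within distance $2(s-1)$ of the support of $Bu$, then $\|u-P_Wu\|\le\|u\|/\cosh(s\gamma)$.*

*Proof.* The rescaled Chebyshev polynomial $\pi$ of degree $s$ satisfies $\pi(0)=1$ and $|\pi|\le1/\cosh(s\gamma)$ on the spectrum of $A$. Write $\pi(\lambda)=1-\lambda p(\lambda)$. Then $u-\pi(B^TB)u=B^Tp(A)Bu$. Since $p$ has degree $s-1$, this vector lies in the row space of $B_W$. The projection $P_Wu$ is at least as close to $u$. ∎

*Part (a).* Let $s\ge1$, let $v$ be a coordinate vector of subproblem $i$, and put $u=(P-P_{\mathcal V_i^\omega})v$. Then $Bu=Bv-BP_{\mathcal V_i^\omega}v$ is supported on $\mathcal V_i^{\omega+1}$. For $W=\mathcal V_i^{\omega+s}$, we have $u-P_Wu=(P-P_W)v$. Apply Lemma 3, square, and sum over $v$ and $i$.

*Part (b).* Fix a constraint node $c$ with at least one binding row. For $t\le\omega+1$, let $U_c^t$ be the set of constraint nodes within distance $2t$ of $c$. These nodes and their subproblems form a tree. Removing $c$ splits the rest of $U_c^t$ into branches $U_{jc}^t$, one for each $j\in\mathcal N(c)$. Define

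$$
\Sigma_{jc}^t=B_cE_j\big(I-P_{U_{jc}^t}\big)E_jB_c^T,\qquad S_c^t=\sum_{j\in\mathcal N(c)}\Sigma_{jc}^t .
$$

These matrices are positive semidefinite and nonincreasing in $t$.

For any window $W\ni c$, put $S=B_c(I-P_{W\setminus c})B_c^T$. Block inversion shows that $(A_W^{-1})_{cc}=S^{-1}$, and that block row $c$ of $A_W^{-1}B_W$ is $S^{-1}B_c(I-P_{W\setminus c})$. Different branches involve disjoint subproblems, so their projections add. In particular, $(S_c^t)^{-1}=(A_{U_c^t}^{-1})_{cc}$.

Now let $t\le\omega$, $i\in\mathcal N(c)$ and $W=\mathcal V_i^t$. The set $W\setminus c$ consists of the branch $U_{ic}^{t+1}$ and the branches $U_{jc}^t$ for $j\ne i$. Hence

$$
S=\Sigma_{ic}^{t+1}+\sum_{j\ne i}\Sigma_{jc}^t\preceq S_c^t .
$$

In $\ell_i(W)=\operatorname{tr}(A_W^{-1}B_WE_iB_W^T)$, only the diagonal blocks of nodes $c$ adjacent to $i$ contribute. Block $c$ contributes

$$
\operatorname{tr}\big(S^{-1}B_c(I-P_{W\setminus c})E_iB_c^T\big)=\operatorname{tr}\big(S^{-1}\Sigma_{ic}^{t+1}\big)\ge\operatorname{tr}\big((S_c^t)^{-1}\Sigma_{ic}^{t+1}\big).
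$$

Sum over all adjacent pairs $(i,c)$ and use $1-\lambda\le-\ln\lambda$. This gives

$$
\mathcal E_t\le\sum_c\operatorname{tr}\big(I-(S_c^t)^{-1}S_c^{t+1}\big)\le\sum_c\big(\ln\det S_c^t-\ln\det S_c^{t+1}\big). \tag{11}
$$

To bound the total decrease, let $v$ be supported on the rows of $c$, and put $u=B^TA^{-1}v$. Then $Bu=v$, $\|u\|^2=v^TA^{-1}v$ and $\|P_{U_c^t}u\|^2=v^T(S_c^t)^{-1}v$. Lemma 3 with $s=t+1$ yields

$$
\tanh^2\big((t+1)\gamma\big)\,(A^{-1})_{cc}\preceq(S_c^t)^{-1}\preceq(A^{-1})_{cc}.
$$

Summing (11) from $t=s$ to $t=\omega$ now proves (6). Bound (7) follows with $s=0$, because $\mathcal E_t$ is nonincreasing and $\coth^2\gamma=(\kappa+1)^2/(4\kappa)\le\kappa$.

*Part (c), upper bound.* Write $n=\omega+1$ and $f(x)=\ln\coth x$. Let $a=\lfloor\min\{n/2,1/\gamma\}\rfloor$. Inequality (6) with $s=\omega-a$ gives

$$
\frac{\mathcal E_\omega}\Lambda\le\frac{2f((n-a)\gamma)}{a+1}\le2\Big(\gamma+\frac2n\Big)f\big(n\gamma-\min\{n\gamma/2,1\}\big).
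$$

The ratio $f(x-\min\{x/2,1\})/f(x)$ is continuous on $(0,\infty)$, with limits $1$ and $e^2$ at the two ends. It is therefore bounded. Together with $\mathcal E_\omega\le\Lambda$, this gives $\mathcal E_\omega/\Lambda=O(\Phi)$.

*Part (c), lower bound.* Since $\kappa\ge2$, we have $\gamma<2$. If $n\gamma\ge1/72$, then $\Phi=O(\gamma e^{-2n\gamma})$. In this case problem (9), analyzed in Appendix E, suffices, because

$$
\frac{\sinh\gamma}{\sinh((2n+1)\gamma)}\ge2e^{-2}\gamma e^{-2n\gamma}.
$$

Suppose that $n\gamma<1/72$. Put $k=\min\{n,\lfloor\log_2(1/(n\gamma))\rfloor\}$ and $L=\lceil n/k\rceil\le2n/k$. Take a cubic graph of girth at least $2\omega+4$ and subdivide each edge into $L$ edges. Let $D$ be the signed edge-vertex incidence matrix of the result, and set

$$
B=[\,D,\ \eta I\,],\qquad \eta^2=\frac6{\kappa-1}=6\sinh^2(\gamma/2)\le6\gamma^2 .
$$

The extra column of each edge belongs to one of its endpoints. Since $\|D\|^2\le6$, the condition number of $A$ is at most $\kappa$.

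Each window $W$ is a tree. A path of length at most $n$ has at most $k$ interior vertices of degree three, so this tree has at most $1+3n2^k\le4n2^k$ vertices. If an edge $c$ splits it into parts of sizes $n_1$ and $n_2$, then row $c$ of $D_W$ has squared distance $1/n_1+1/n_2$ from the span of the other rows. Hence

$$
(A_W^{-1})_{cc}\le\big((D_WD_W^T)^{-1}\big)_{cc}=\frac{n_1n_2}{n_1+n_2}\le n2^k .
$$

In the sum in (3), each of the $N$ columns of $D$ contributes at most $1$, and each of the $m$ extra columns contributes at most $\eta^2n2^k$. We have $\Lambda=m$, $m-N=m/(3L)$ and $2^k\le1/(n\gamma)$. Therefore

$$
\frac{\mathcal E_\omega}\Lambda\ge\frac1{3L}-6\gamma\ge\frac k{6n}-\frac1{12n}\ge\frac k{12n}.
$$

In this range, $\Phi=O(k/n)$. ∎

### E. Proof of Theorem 4

The window $\mathcal V_i^\omega$ consists of the constraint nodes $i-\omega-1,\dots,i+\omega$ that exist.

*Parts (a) and (b).* Let $\mathcal I$ be an interval of at most $\omega+2$ periods, and let $S$ be the set of its internal constraint nodes. Then $S\subseteq\mathcal V_i^\omega$ for every $i\in\mathcal I$, so

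$$
\sum_{i\in\mathcal I}\ell_i(\mathcal V_i^\omega)\ge\Lambda_S .
$$

Partitioning the horizon into such intervals leaves out $\lfloor(N-1)/(\omega+2)\rfloor$ constraint nodes. This proves the upper bound on $\mathcal E_\omega$, which also holds for $\omega=-1$. With $E_{\mathcal I}=\sum_{i\in\mathcal I}E_i$, we have

$$
\operatorname{tr}(E_{\mathcal I}P)\le\operatorname{rank}(BE_{\mathcal I})\le\Lambda_S+2b,
$$

and (b) follows from (2).

In problem (10), the kernel of $B_W$ on the periods of a window is spanned by $(\sqrt{u_t})_t$. Consequently,

$$
\ell_t(\mathcal V_c)-\ell_t(\mathcal V_t^\omega)=\frac{u_t}{\sum_{|s-t|\le\omega+1}u_s}-\frac{u_t}{\sum_su_s}.
$$

Let $u_t=u$ for $t\equiv1\pmod{\omega+2}$, and $u_t=1$ otherwise. As $u\to\infty$, each of these $k=\lceil N/(\omega+2)\rceil$ periods contributes $1-1/k$. The total is $k-1=\lfloor(N-1)/(\omega+2)\rfloor$. Taking $b$ independent copies proves sharpness.

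Deleting every $(2\omega+3)$-th constraint node gives $\delta_\omega\le\lfloor(N-1)/(2\omega+3)\rfloor$. For the reverse inequality, take $d_t=0$ for $t\equiv1\pmod{2\omega+3}$ and $d_t=1$ otherwise. A nonempty subset $S$ of a window has at least $|S|+1$ neighbors, and at most one of them has $d_t=0$. So $d$ is feasible in (5) and attains the same value. It is integral, so we may take $b_0=1$.

*Part (c), upper bound.* Put $n=\omega+2$ and $L=\min\{n,1+\lfloor1/(2\gamma)\rfloor\}$, so that $2(L-1)\gamma\le1$. Part (a) and Theorem 3(a) give

$$
\mathcal E_\omega\le\frac{\mathcal E_{L-2}}{\cosh^2((n-L)\gamma)}\le\frac{4e\,bN}{L\,e^{2(n-1)\gamma}} .
$$

On the other hand,

$$
\frac{\sinh((2n-1)\gamma)}{\sinh\gamma}=e^{2(n-1)\gamma}\sum_{j=0}^{2n-2}e^{-2j\gamma}\le2L\,e^{2(n-1)\gamma},
$$

because the sum is at most $\min\{2n-1,\,1+1/(2\gamma)\}$. Since $8e<22$, (8) follows.

*Part (c), the battery.* In (9), period $t$ owns $s_t$ and $g_t$. Scaling $B$ does not change $P_W$, so we may take $B=[D,\eta I]$, with $D$ the difference matrix. Then $A$ is tridiagonal, with diagonal $2+\eta^2=2\cosh\gamma$ and off-diagonal entries $-1$. Its spectrum lies in $[\eta^2,4+\eta^2]$, so its condition number is at most $\kappa$.

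Consider a period $i$ whose window $W$ has all $2\omega+2$ rows, and let $v_\pm=e_i\pm e_{i-1}$, with $e_t$ the coordinate vector of row $t$. The solution of $A_Wy=v_\pm$ is

$$
y_{i+j}=\pm y_{i-1-j}=\frac{\sinh((\omega+1-j)\gamma)}{\sinh((\omega+2)\gamma)\mp\sinh((\omega+1)\gamma)},\qquad0\le j\le\omega .
$$

Write $\beta_\pm$ for the value of $y_i$. With $\tau=\tanh(\gamma/2)$ and $\phi=(\omega+\frac32)\gamma$, the addition formulas give

$$
\beta_+=\tfrac12\big(\tau^{-1}\tanh\phi-1\big),\qquad\beta_-=\tfrac12\big(1-\tau\coth\phi\big).
$$

The two columns of period $i$ are $v_-$ and $\eta(v_++v_-)/2$, and $\eta^2=4\tau^2/(1-\tau^2)$. Hence

$$
\begin{aligned}
\ell_i(W)&=2\beta_-+\frac{\eta^2}2(\beta_++\beta_-)\\
&=1-\frac\tau{1-\tau^2}(\coth\phi-\tanh\phi)=1-\frac{\sinh\gamma}{\sinh2\phi}.
\end{aligned}
$$

The remaining $2\omega+2$ periods have leverage between $0$ and $2$. Substituting into (3) and letting $N\to\infty$ completes the proof. ∎

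### F. Averaging of Multipliers

Take (10) with $\omega\ge1$ and $N=2\omega+3$. Let $i=\omega+1$, $u_i=u\le1$, and $u_t=1$ for $t\ne i$. With $z_t=\sqrt{u_t}$, we have $X=P\operatorname{diag}(z)$, so $\|X\|\le1$.

Consider the column of the parameter $\theta_N$. In this column, $q$ is supported on constraint $N-1$, and $X=e_N-z/\|z\|^2$. From $(B^Ty)_t=(y_t-y_{t-1})/z_t$ and $y_0=0$, we obtain

$$
y_i=-\frac{\omega+u}{2\omega+2+u},\qquad\text{so}\qquad|y_i|\ge\tfrac14 .
$$

The windows of periods $i-1$ and $i$ omit constraint $N-1$, so they return zero. The window of period $i+1$ is the whole horizon, so it returns $y$. Averaging over the two endpoints of each constraint gives $\hat y_{i-1}=0$ and $\hat y_i=y_i/2$. The resulting estimate satisfies $|(B^T\hat y)_i|\ge1/(8\sqrt u)$, which is unbounded as $u\to0$. ∎
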